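# Stability of Shared Representations in Multitask Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask representation learning in low-rank MDPs assumes that the source tasks share a feature map exactly, although downstream algorithms need only an approximate feature. We ask whether tasks that nearly share a representation are near tasks that do share one, and we determine the optimal stability constant. If rank-$d$ tasks have a common $\xi$-approximate feature of dimension $d$, then moving each transition by at most $2d\xi$ in $\ell_1$ makes them share $d+1$ features exactly, whatever the number of tasks. The constant $2d$ is asymptotically optimal, even if $\exp(d^{c})$ arbitrary features are allowed, for a small constant $c>0$. At $\xi=d^{-c}$ stability fails completely: every exactly shared model of dimension $\exp(d^c)$ can be forced to have almost the largest possible error. We derive consequences for offline estimation and reward-free planning.

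## 1 Introduction

Multitask reinforcement learning (RL) pools data from related tasks in order to learn a common representation. In low-rank MDPs (Agarwal et al., 2020), being related has a standard meaning: all transition kernels factor through one feature map,
$$P^{(t)}(s'\mid s,a)=\langle\phi^*(s,a),\mu^{(t)}(s')\rangle .$$
Under this assumption, pooling provably helps both online (Cheng et al., 2022; Agarwal et al., 2023) and offline (Ishfaq et al., 2024; Bose et al., 2024).

Ishfaq et al. (2024) use two different notions of a good feature. Upstream, their algorithm MORL requires exact sharing and fits an exactly shared model by maximum likelihood. Downstream, they use only a *$\xi$-approximate* feature, meaning that the kernel is within $\xi$ of $\langle\phi,\mu\rangle$ for some signed $\mu$. The second notion is the more plausible description of real tasks, and it is tempting to regard the first as a harmless idealization of it. This raises the following question.

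> *If low-rank tasks nearly share a representation, are they near tasks that share one exactly?*

The answer is not built into the definitions, because $\langle\phi,\mu^{(t)}\rangle$ can be negative. Clipping it gives a transition kernel, but introduces new features for every task. Concatenating the features of $T$ tasks costs dimension $Td$, which defeats the purpose of sharing.

**Our contributions.** We measure distances in $\ell_1$, so two distributions are at most $2$ apart.

- We give a rounding procedure that turns rank-$d$ tasks with a common $\xi$-approximate feature $\phi$ into tasks that share $(\phi,1)$ exactly. It moves each transition by at most $2d\xi$, independently of the numbers of tasks, states and actions.
- We prove that this is optimal, including the constant, and that more features do not help. For fixed $\gamma\in(0,1/2]$ and $\xi\le d^{-1-\gamma}$, the worst-case distance to exact sharing is $(2-o(1))d\xi$ in every dimension from $d+1$ to $\exp(d^{\gamma/8})$.
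- We construct rank-$d$ tasks with a common $d^{-c}$-approximate feature on which every exactly shared model of dimension $\exp(d^c)$ has *average* error almost $2$.
- We show that the estimation guarantee of MORL survives when $d\xi$ is small. We also show that the cost of exact sharing disappears for one known reward per task, but persists in reward-free planning.

Every task in our lower bounds is itself a valid rank-$d$ MDP. The obstruction comes entirely from sharing.

## 2 Preliminary

**Episodic MDP.** We consider finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, a fixed initial state, and rewards in $[0,1]$. Except in Section 4, we fix one step and omit its index. We write $x=(s,a)$.

A *signed kernel* assigns a vector $M(\cdot\mid x)\in\mathbb R^{\mathcal S}$ to each $x$. It is a *kernel* if all these vectors are probability distributions. It is *linear in $\phi$* if $M(s'\mid x)=\langle\phi(x),\mu(s')\rangle$ for some $\mu$. Its rank is its rank as a matrix.

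### 2.1 Exact and Approximate Sharing

**Definition 2.1 (Sharing).** Kernels $P^{(1)},\dots,P^{(T)}$ *share $\phi$ up to $\xi$* if there are signed kernels $\overline P^{(t)}$, linear in $\phi$, with
$$\max_{t,x}\|P^{(t)}(\cdot\mid x)-\overline P^{(t)}(\cdot\mid x)\|_1\le\xi .$$
They form a *$(d,\xi)$-family* if each has rank at most $d$ and they share some $d$-dimensional feature up to $\xi$. An *exact $D$-model* is a $(D,0)$-family.

Exact models are the upstream setting of Ishfaq et al. (2024). Sharing up to $\xi$ imposes their Definition 4.2 on every task.

We omit the usual norm bounds, since they can be arranged afterwards. By John's theorem, one change of basis in the span of the features gives $\|\phi\|_2\le1$ and $\|\sum_s g(s)\mu^{(t)}(s)\|_2\le(1+\xi)\sqrt d$ for all $t$ and all $g:\mathcal S\to[0,1]$.

**Definition 2.2 (Distance to exact sharing).** Let
$$\Delta(d,D,\xi)=\sup_{P}\ \inf_{\widetilde P}\ \max_{t,x}\|P^{(t)}(\cdot\mid x)-\widetilde P^{(t)}(\cdot\mid x)\|_1 .$$
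The supremum is over all $(d,\xi)$-families. The infimum is over exact $D$-models with the same states, actions and number of tasks. The feature of $\widetilde P$ may depend on the whole family.

## 3 Upstream Stability of a Shared Representation

### 3.1 Algorithm Design

Algorithm 1 reconstructs each kernel from at most $d-1$ bounded statistics, each predicted by $\phi$ to within $\xi$. It then adds one fixed measure that covers every possible prediction error. The procedure is a structural construction and takes the true kernels as input.

> **Algorithm 1: Rounding to exact sharing**
>
> **Input:** a $(d,\xi)$-family $\{P^{(t)}\}$ and its signed approximations $\{\overline P^{(t)}\}$.
>
> For each task $t$:
>
> 1. Fix $x_0$. Let $W=\operatorname{span}_x\{P^{(t)}(\cdot\mid x)-P^{(t)}(\cdot\mid x_0)\}$ and $k=\dim W$.
> 2. Choose a basis $u_1,\dots,u_k$ of $W$ and functions $g_i:\mathcal S\to[-1,1]$ with $\|u_i\|_1=1$ and $\langle u_i,g_j\rangle=\mathbf 1\{i=j\}$ (Lemma E.1).
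> 3. With absolute values taken entrywise, set
> $$\widetilde P^{(t)}(\cdot\mid x)=\frac{P^{(t)}(\cdot\mid x_0)+\sum_i\big\langle \overline P^{(t)}(\cdot\mid x)-P^{(t)}(\cdot\mid x_0),g_i\big\rangle u_i+\xi\sum_i|u_i|}{1+k\xi}.$$
>
> **Output:** the feature $(\phi,1)$ and the kernels $\{\widetilde P^{(t)}\}$.

### 3.2 Theoretical Result on Stability

Our main theorem shows that this procedure is asymptotically optimal.

**Theorem 3.1.**

(a) *Algorithm 1 returns an exact $(d+1)$-model with $\widetilde P^{(t)}\ge P^{(t)}/(1+(d-1)\xi)$ entrywise. Hence*
$$\Delta(d,d+1,\xi)\le\frac{2(d-1)\xi}{1+(d-1)\xi}.$$

(b) *There is an absolute constant $C$ such that the following holds. If $\epsilon\in(0,1)$, $D\ge d\ge3$, and*
$$d\ge C\epsilon^{-7}\log^{15}D,\qquad d\xi\le\frac{\epsilon^2}{C\log^7D},$$
*then $\Delta(d,D,\xi)\ge(2-\epsilon)d\xi$.*

In the worst case, one extra coordinate therefore does as well as exponentially many. Since $\Delta$ is nondecreasing in $\xi$, the theorem also locates the scale at which stability ends. For $D=\mathrm{poly}(d)$, the distance is already at least $1/\mathrm{polylog}(d)$ at $\xi=1/d$.

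At a larger, but still polynomially small, value of $\xi$, exact models fail on almost all inputs.

**Theorem 3.2.** *For every $\epsilon\in(0,1)$ there is $c=\Omega(1/\log(2/\epsilon))$ with the following property. For all sufficiently large $d$, there is a $(d,d^{-c})$-family of $T\le e^d$ tasks such that every exact $D$-model with $D\le\exp(d^c)$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E_{x\sim\mathrm{Unif}}\|P^{(t)}(\cdot\mid x)-\widetilde P^{(t)}(\cdot\mid x)\|_1\ge2-\epsilon .$$

| Approximation level | Dimension $D$ allowed | $\Delta(d,D,\xi)$ |
|---|---|---|
| any $\xi$ | $d+1$ | at most $2d\xi$ |
| $\xi\le d^{-1-\gamma}$ | $d+1$ to $\exp(d^{\gamma/8})$ | $(2-o(1))d\xi$ |
| $\xi\ge1/d$ | $\mathrm{poly}(d)$ | at least $1/\mathrm{polylog}(d)$ |
| $\xi\ge d^{-c}$ | up to $\exp(d^c)$ | at least $2-\epsilon$ |

*Table 1: Distance to exact sharing for large $d$, fixed $\gamma\in(0,1/2]$, and $c=c(\epsilon)$.*

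**Remark 3.3.** Dimension exponential in $d$ always suffices. For $\xi\le1$, the features have seminorm at most $2$ under $v\mapsto\max_t\|\langle v,\mu^{(t)}(\cdot)\rangle\|_1$. They therefore contain an $\epsilon$-net of size $(1+4/\epsilon)^d$. Replacing each input by its representative gives an exact model with one-hot features and error at most $2\xi+\epsilon$.

**Proof outline.** Theorem 3.1(a) is a direct calculation (Appendix A).

In both lower bounds (Appendix B), the tasks are the shifts of one kernel on an abelian group. Averaging an exact $D$-model over shifts gives functions with Fourier $\ell_1$ norm at most $\sqrt D$. If we bias the coordinates of the input, the expectations of these functions vary analytically, at a scale governed by $\log D$.

For Theorem 3.1(b), we create about $2d$ negative entries at distinct but nearby biases. At most one occurs at any input, so the signed model is accurate. An exact model cannot resolve these biases and must pay for all the corrections at once.

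For Theorem 3.2, the input throws balls into bins, and the next state is a list of bins that are almost always all empty. A signed model describes this by inclusion–exclusion. We show that an exact model can gain almost no probability of choosing a bin from the fact that it is empty.

### 3.3 Offline Estimation under Approximate Sharing

Suppose that task $t$ supplies $n$ independent transitions, with inputs drawn from its behavior occupancy $\nu_t$. Theorem 3.3(a) of Ishfaq et al. (2024) controls
$$\operatorname{err}(\widehat P)=\frac1T\sum_t\mathbb E_{x\sim\nu_t}\|\widehat P^{(t)}(\cdot\mid x)-P^{(t)}(\cdot\mid x)\|_1 .$$
Let $\Phi\times\Psi^T$ be a finite model class, and put $\iota=\log(2|\Phi||\Psi|^T/\delta)$. Standard estimation arguments give the following.

**Proposition 3.4.** *For a $(d,\xi)$-family, each statement holds with probability at least $1-\delta$.*

(a) *If the class consists of kernels and contains the output of Algorithm 1, then the joint maximum likelihood estimator of MORL satisfies*
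$$\operatorname{err}(\widehat P)\le\sqrt{8\iota/(nT)+4d\xi}.$$

(b) *If the class consists of signed kernels with row norms at most $2$ and contains $\{\overline P^{(t)}\}$, then a minimum distance estimator satisfies*
$$\operatorname{err}(\widehat P)\le3\xi+15\sqrt{\iota/(nT)}.$$

Part (a) extends the guarantee of MORL to $\xi\ll1/d$. No such extension holds at $\xi=d^{-c}$. On the family of Theorem 3.2, with uniform behavior policies, every estimator that outputs an exact model of dimension at most $\exp(d^c)$ has error at least $2-\epsilon$, for every $n$. Part (b) still applies to that family.

## 4 Downstream RL: One Reward and All Rewards

An inaccurate model may still be adequate for planning. Here this depends on whether the reward is known when the model is built.

**Theorem 4.1.**

(a) *Suppose that at every step the tasks share a $d$-dimensional feature up to $\xi$, and fix one reward function per task. There is a model, exact of dimension $d+1$ at every step, in which value iteration returns a $4H^2\xi$-optimal policy for every task.*

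(b) *There is an absolute constant $c>0$ such that, for all large $d$, some collection of horizon-two tasks is a $(d,d^{-c})$-family at each step and has the following property. For every exact model of dimension at most $\exp(d^c)$, there are a task and a reward function for which every policy optimal in the model is more than $2/5$-suboptimal in the task.*

The rewards in (b) are arbitrary functions with values in $[0,1]$. By comparison, clipping and renormalizing $\overline P^{(t)}$ gives a kernel within $2\xi$ of $P^{(t)}$. By the simulation lemma, it supports $O(H^2\xi)$-optimal planning for all rewards. The proof of Theorem 4.1 is in Appendix D.

## 5 Related Work

**Multitask low-rank MDPs.** Cheng et al. (2022), Agarwal et al. (2023), Bose et al. (2024) and Ishfaq et al. (2024) study sources with an exactly shared feature. To our knowledge, the distance from approximate to exact sharing has not been studied.

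**Approximate linear models.** The definition through signed measures is due to Jin et al. (2020), who interpret it as closeness to a linear MDP. Our results quantify the cost of that interpretation when one feature must serve many tasks. Huang et al. (2026) give approximate low-rank representations for a broad class of kernels. Liang et al. (2026) consider agents whose MDPs are all close to a common reference linear MDP. These works concern learning under approximation, rather than rounding.

**Expressiveness.** Agarwal et al. (2020, Proposition 2) separate rank from latent variable dimension exponentially. Kothari et al. (2017) separate rank from nonnegative rank. These results require nonnegative *factors*, whereas our exact models may have arbitrary signed factors. Lee and Oh (2024) bound the rank of a kernel through its supports, and Zhang et al. (2022) address the practical difficulty of normalizing linear models. A rank bound for one task cannot give our lower bounds, since each of our tasks has rank at most $d$.

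**Techniques.** Dominating a low-dimensional family of measures by a basis is the barycentric spanner idea (Awerbuch and Kleinberg, 2008; Huang et al., 2023). Passing from trace norm to polynomials is standard in communication complexity (Razborov, 2003; Lee and Shraibman, 2009). Our hash family is a lossless expander (Capalbo et al., 2002), and we use inclusion–exclusion under limited independence as in Even et al. (1992). Proposition 3.4 uses the arguments of Zhang (2006) and Yatracos (1985).

**Comparison to Ishfaq et al. (2024).** Their misspecification parameter measures the distance from a target to nonnegative combinations of sources that already share a feature exactly. Ours relaxes sharing among the sources themselves. Their guarantees control statistical error within exact models, while Theorems 3.1 and 3.2 concern the approximation error of that whole class.

## 6 Conclusion

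Shared representations in rank-$d$ MDPs are stable, with asymptotically optimal constant $2d$. One extra feature attains this constant, and $\exp(d^c)$ extra features do not improve it. At a polynomially small approximation level, exact models can miss the dynamics almost entirely.

We have not optimized the exponents. For $\xi$ between roughly $1/d$ and $d^{-c}$, our bounds differ by a polylogarithmic factor in $D$, and the exact behavior there remains open.

## A Proof of the Rounding Guarantee

*Proof of Theorem 3.1(a).* Fix a task, and abbreviate its rows by $P_x$, $\overline P_x$ and $\widetilde P_x$. The space $W$ lies in the row space of $P$ and consists of vectors of total mass zero. Since the rows have mass one, $k\le d-1$.

Biorthogonality gives $P_x=P_{x_0}+\sum_i\langle P_x-P_{x_0},g_i\rangle u_i$. Therefore
$$(1+k\xi)\widetilde P_x-P_x=\sum_i\Big(\xi|u_i|+\langle\overline P_x-P_x,g_i\rangle u_i\Big)\ge0,$$
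because $|\langle\overline P_x-P_x,g_i\rangle|\le\xi$.

Each $u_i$ has mass zero and each $|u_i|$ has mass one, so $\widetilde P_x$ is a probability distribution. It is affine in $\phi(x)$, hence linear in $(\phi(x),1)$. Finally,
$$\|P_x-\widetilde P_x\|_1=2\sum_s\big(P_x(s)-\widetilde P_x(s)\big)_+\le\frac{2k\xi}{1+k\xi}.\qquad\blacksquare$$

## B Proof of the Lower Bounds

In both constructions, tasks $t$ and inputs $x$ range over a finite abelian group $G$. The inputs are the actions, and the kernel does not depend on the current state. We set
$$P^{(t)}(\cdot\mid x)=p(\cdot\mid x+t),\qquad \overline P^{(t)}(\cdot\mid x)=\overline p(\cdot\mid x+t).$$
Unspecified expectations are uniform. For $g:G\to\mathbb R$, let $\|\widehat g\|_1=\sum_\chi|\mathbb E[g\overline\chi]|$, where $\chi$ ranges over the characters of $G$.

### B.1 Supporting Lemmas

These four lemmas are proved in Appendix C.

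**Lemma B.1 (Symmetrization).** *Let $\{M^{(t)}\}_{t\in G}$ be signed kernels, linear in a common $D$-dimensional feature, with all row norms at most $A$. Put $q(s\mid z)=\mathbb E_xM^{(z-x)}(s\mid x)$. For any $w:\mathcal S\to[-1,1]$, the function $g(z)=\sum_sw(s)q(s\mid z)$ satisfies*
$$|g|\le A,\qquad \|\widehat g\|_1\le A\sqrt D .$$
*If $G$ is a product group, both bounds persist after some coordinates of $z$ are fixed.*

**Lemma B.2 (Growth).** *Let $L\ge0$. Let $F$ be a polynomial on $\mathbb C^k$ with $|F|\le A$ on $[-1,1]^k$ and $|F|\le Ae^L$ on the closed unit polydisk. Then, on that polydisk,*
$$|F(\tau)|\le A\exp\Big(2L\sum_j|\tau_j|\Big).$$

**Lemma B.3 (Avoidance).** *Let $g:\mathbb Z_B^m\to[0,1]$ satisfy $\|\widehat g\|_1\le e^L$. Suppose that $L,\kappa\ge1$ and $8\kappa L^2\le B-1$. Then, for every $a\in\mathbb Z_B^m$,*
$$\mathbb E\big[g(y)\mid y_i\ne a_i\text{ for all }i\big]\le\Big(1+\frac1\kappa\Big)\mathbb Eg+\frac{180\,\kappa L^4}{(B-1)^2}.$$

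**Lemma B.4 (Hashing).** *Let $\lambda=m/B\le1/2$ and $J\ge4\lambda^{-1}\log B$. There are $h_1,\dots,h_J\in\mathbb Z_B^m$ with the following property. For a bin $\sigma=(j,b)\in[J]\times\mathbb Z_B$, define*
$$\operatorname{load}_\sigma(y)=|\{i:y_i=h_{j,i}+b\}|.$$
*Then, for every $y\in\mathbb Z_B^m$,*
$$\mathbb E_\sigma\operatorname{load}_\sigma(y)=\lambda,\qquad \Pr_\sigma[\operatorname{load}_\sigma(y)\ge1]\ge\lambda(1-2\lambda).$$

### B.2 Proof of Theorem 3.1(b)

**Parameters.** Put
$$\eta=\frac\epsilon{17},\quad L=\log D,\quad k=\lceil\log_2(2d)\rceil,\quad R=\frac1{2kL},\quad \rho=\frac{\eta R}k,\quad m=\Big\lceil\frac k{\eta\rho^2}\Big\rceil,\quad d_0=km^2 .$$
Since $2\le k\le5L$, we have $d_0/\eta=O(\epsilon^{-7}L^{15})$ and $k/\rho^2=O(\epsilon^{-2}L^7)$. For a large enough $C$, the hypotheses therefore give
$$d_0\le\eta d,\qquad 4kd\xi\le\rho^2.\tag{1}$$

**The family.** Let $G=(\{\pm1\}^m)^k$, with coordinatewise multiplication as its group operation. Let $\theta(z)\in[-1,1]^k$ be the vector of block averages. Choose $V\subseteq\{\pm\rho\}^k$ with $V=-V$ and $|V|=2(d-d_0)$. The next states are $V\cup\{\bot\}$. Define
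$$\overline p(v\mid z)=\frac\xi2\Big(\frac{\|\theta(z)-v\|_2^2}{\rho^2}-1\Big),\qquad \overline p(\bot\mid z)=1-\sum_{v\in V}\overline p(v\mid z).$$

Every $\overline P^{(t)}$ is linear in the monomials of $x$ that have degree at most two and lie within one block. There are at most $d_0$ of these. Also $\overline p(\bot\mid z)\ge0$, by (1) and $\|\theta-v\|_2^2\le4k$.

Points of $V$ are at least $2\rho$ apart. Hence each row has at most one negative entry $\overline p(v\mid z)$, and this entry is at least $-\xi/2$. When it is negative,
$$\|\theta(z)+v\|_2\ge(2\sqrt k-1)\rho\ge\sqrt2\,\rho,$$
so $\overline p(-v\mid z)\ge\xi/2$.

Obtain $p(\cdot\mid z)$ by moving just enough mass from $-v$ to $v$ to make the negative entry zero. Then $p$ is a kernel, and each row is within $\xi$ of the corresponding row of $\overline p$. The corrections lie in the span of the vectors $\delta_v-\delta_{-v}$, which has dimension $d-d_0$. Every $P^{(t)}$ thus has rank at most $d$, and we have a $(d,\xi)$-family.

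**Smoothness of the error.** Let $\widetilde P$ be an exact $D$-model, and put
$$A=\max_{t,x}\|\widetilde P^{(t)}(\cdot\mid x)-\overline P^{(t)}(\cdot\mid x)\|_1 .$$
Let $q$ be the symmetrization of $\widetilde P$. Then $b=q-\overline p$ is the symmetrization of $\widetilde P-\overline P$, which is linear in a feature of dimension at most $2D$.

For $\tau\in[-1,1]^k$, let $\mathbb E_\tau$ denote expectation over independent signs with mean $\tau_j$ in block $j$. Write
$$F_v(\tau)=\mathbb E_\tau\, b(v\mid z)=\sum_\alpha a_{v,\alpha}\tau^\alpha .$$
The expectation of each character is a monomial in $\tau$. By Lemma B.1, for any signs $w_v$, the polynomial $\sum_vw_vF_v$ is bounded by $A$ on the real cube and by $A\sqrt{2D}\le Ae^L$ on the unit polydisk.

Lemma B.2 bounds this polynomial by $eA$ on the polydisk of radius $R$. For each $\alpha$, choose $w_v=\operatorname{sign}(a_{v,\alpha})$ and apply Cauchy's estimate:
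$$\sum_{v\in V}|a_{v,\alpha}|\le eAR^{-|\alpha|}.$$

Each row of $b$ has mass zero and norm at most $A$, so $\sum_vF_v(0)\le A/2$. Since $|v^\alpha|=\rho^{|\alpha|}$, we obtain
$$\sum_{v\in V}F_v(v)\le\frac A2+eA\Big[\Big(1-\frac\eta k\Big)^{-k}-1\Big]\le\frac A2(1+6\eta).\tag{2}$$

**The cost of nonnegativity.** We have $q\ge0$ and $\mathbb E_v\|\theta-v\|_2^2\le k/m\le\eta\rho^2$. Hence
$$F_v(v)\ge-\mathbb E_v\,\overline p(v\mid z)\ge(1-\eta)\xi/2 .$$
Summing over $V$ gives $\sum_vF_v(v)\ge(1-\eta)^2d\xi$. Together with (2), this yields $A\ge2(1-8\eta)d\xi$.

Finally, $\eta d\ge1$ by (1), so
$$\max_{t,x}\|\widetilde P^{(t)}(\cdot\mid x)-P^{(t)}(\cdot\mid x)\|_1\ge A-\xi\ge(2-17\eta)d\xi=(2-\epsilon)d\xi.\qquad\blacksquare$$

### B.3 Proof of Theorem 3.2

**Parameters.** Let $\Lambda=\lceil2\log(16/\epsilon)\rceil$, $\ell=8\Lambda$ and $c=1/(40\ell)$. Let $N$ be the largest power of two with $N^{17\ell}\le d$. We take $d$ large in terms of $\epsilon$, so that in particular $\sqrt N\ge d^c$. Set
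$$\lambda=1/N,\qquad m=N^7,\qquad B=N^8,\qquad k=\Lambda N .$$
Let $J$ be the power of two in $[4N\log B,8N\log B)$, and take the bins of Lemma B.4.

**The family.** Identify the $JB$ bins with a finite field. Let the next states $s=(s_1,\dots,s_k)$ be the evaluations, at $k$ fixed distinct points, of all polynomials of degree at most $\ell$. Any $\ell+1$ coordinates of a uniform next state are independent and uniform. Moreover, $|\mathcal S|=(JB)^{\ell+1}\le d$, so every kernel into $\mathcal S$ has rank at most $d$.

Let $G=(\mathbb Z_B^m)^k$, which gives $\log T=km\log B\le d$. For $z=(z_1,\dots,z_k)\in G$ and $s\in\mathcal S$, write
$$U_i=\operatorname{load}_{s_i}(z_i),\qquad I_i=\min\{U_i,1\},\qquad E(z)=\{s:U_1=\dots=U_k=0\}.$$

Let $e_j$ be the $j$-th elementary symmetric polynomial, and put $f=\sum_{j=0}^\ell(-1)^je_j$. Since $\ell$ is even, $f$ equals $\binom{w-1}{\ell}$ on Boolean vectors of weight $w\ge1$. Thus, for every Boolean vector $I$,
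$$\mathbf 1\{I=0\}\le f(I)\le\mathbf 1\{I=0\}+e_{\ell+1}(I).\tag{3}$$
By multilinearity and (3), $Z:=f(\lambda,\dots,\lambda)\ge(1-\lambda)^k\ge e^{-2\Lambda}$. Define
$$\overline p(s\mid z)=\frac{f(U)}{Z|\mathcal S|},\qquad p_0(s\mid z)=\frac{f(I)}{Z|\mathcal S|}\ge0 .$$

Every $\overline P^{(t)}$ is a polynomial of degree at most $\ell$ in the $kmB$ indicators that encode the coordinates of $x$. These signed kernels are therefore linear in a common feature of dimension at most $(1+kmB)^\ell\le N^{17\ell}\le d$.

By limited independence and Lemma B.4, each row of $\overline p$ has mass one. Since $e_j(U)\ge e_j(I)$, the same facts give, for every $z$,
$$\|\overline p(\cdot\mid z)-p_0(\cdot\mid z)\|_1\le\frac1Z\sum_{j\le\ell}\binom kj\lambda^j\big(1-(1-2\lambda)^j\big)\le\frac{2\Lambda e^{3\Lambda}}N=:\beta .$$

Normalize each row of $p_0$ to obtain $p$. This changes the row by at most $\beta$, so it is within $2\beta\le N^{-1/2}\le d^{-c}$ of $\overline p(\cdot\mid z)$. We have constructed a $(d,d^{-c})$-family. By (3), for every $z$,
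$$1-p(E(z)\mid z)\le\beta+e^{2\Lambda}\frac{\Lambda^{\ell+1}}{(\ell+1)!}\le\beta+e^{-6\Lambda}\le\frac\epsilon8.\tag{4}$$

**Exact models rarely choose only empty bins.** Let $q$ be the symmetrization of an exact $D$-model, where $D\le\exp(d^c)\le e^N$. Define
$$W_i=\mathbb E_z\sum_sq(s\mid z)\,\mathbf 1\{U_1=\dots=U_i=0\},\qquad\text{so that } W_0\le1 .$$
Fix $i$ and a bin $\sigma$. Averaging over all blocks other than the $i$-th, set
$$g_\sigma(z_i)=\mathbb E_{z_{-i}}\sum_{s:\,s_i=\sigma}q(s\mid z)\,\mathbf 1\{U_1=\dots=U_{i-1}=0\}.$$

Once $z_{-i}$ is fixed, the weights in this sum depend only on $s$. Lemma B.1 and convexity give $0\le g_\sigma\le1$ and $\|\widehat g_\sigma\|_1\le e^N$. Also $\sum_\sigma\mathbb Eg_\sigma=W_{i-1}$.

The event $\operatorname{load}_\sigma(z_i)=0$ has the form required by Lemma B.3, and has probability $(1-1/B)^m\le e^{-\lambda}$. Apply that lemma with $L=N$ and $\kappa=2N$, and sum over the $JB$ bins:
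$$W_i\le e^{-\lambda}\Big[\Big(1+\frac\lambda2\Big)W_{i-1}+\frac{360\,JBN^5}{(B-1)^2}\Big]\le e^{-\lambda/2}W_{i-1}+O\Big(\frac{\log N}{N^2}\Big).$$
Iterating $k=\Lambda N$ times gives
$$\mathbb E_{t,x}\widetilde P^{(t)}\big(E(x+t)\mid x\big)=W_k\le e^{-\Lambda/2}+O\Big(\frac{\Lambda\log N}N\Big)\le\frac\epsilon8.\tag{5}$$

By (4) and (5), the average $\ell_1$ error is at least $2(1-\epsilon/4)\ge2-\epsilon$. $\blacksquare$

Apart from the shared feature, the proof of (5) used only that the rows of $\widetilde P$ are nonnegative and have mass *at most* one.

## C Proof of Supporting Lemmas in Appendix B

### C.1 Proof of Lemma B.1

The matrix $X(x,t)=\sum_sw(s)M^{(t)}(s\mid x)$ has rank at most $D$ and entries in $[-A,A]$. This gives $|g|\le A$. Moreover,
$$\widehat g(\chi)=\mathbb E_{x,t}X(x,t)\overline{\chi(x)}\,\overline{\chi(t)}.$$
These numbers are the diagonal entries of $X/|G|$ after multiplication on each side by a unitary matrix. Their absolute values therefore sum to at most
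$$\frac{\|X\|_{\mathrm{tr}}}{|G|}\le\frac{\sqrt D\,\|X\|_F}{|G|}\le A\sqrt D .$$
Fixing coordinates sends each character to a character times a constant of modulus one, so it cannot increase the Fourier $\ell_1$ norm. $\blacksquare$

### C.2 Proof of Lemma B.2

We may assume that $A=1$. First let $k=1$. On the upper half-disk, the function
$$\omega(\tau)=\frac2\pi\arg\frac{1+\tau}{1-\tau}$$
is bounded and harmonic. It equals $0$ on $(-1,1)$ and $1$ on the open semicircle.

Lemma E.2, applied to $\log|F|-L\omega$, gives $\log|F|\le L\omega$. Also $\omega(\tau)\le\frac4\pi\arcsin|\tau|\le2|\tau|$. The lower half-disk is symmetric.

For general $k$, allow the variables to become complex one at a time. At step $j$, apply the one-variable result with $A$ replaced by $\exp(2L\sum_{i<j}|\tau_i|)\ge1$. $\blacksquare$

### C.3 Proof of Lemma B.3

Let $F(\tau)$ be the integral of $g$ against $\bigotimes_i\big((1-\tau)\mathrm{Unif}+\tau\delta_{a_i}\big)$. If $|\chi|$ is the number of nontrivial coordinates of $\chi$, then
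$$F(\tau)=\sum_\chi\widehat g(\chi)\chi(a)\tau^{|\chi|}.$$
Thus $|F|\le e^L$ on the unit disk, and $0\le F\le1$ on $[0,1]$.

Lemma B.2, applied to $\zeta\mapsto F(\zeta^2)$, shows that $|F(\tau)|\le e$ for $|\tau|\le1/(4L^2)$. The $j$-th Taylor coefficient is therefore at most $e(4L^2)^j$ in absolute value. For real $|\tau|\le1/(8L^2)$, it follows that
$$|F(\tau)-F(0)-F'(0)\tau|\le90L^4\tau^2 .$$

Put $u=1/(B-1)$, and apply this bound at $-u$ and at $\kappa u$. The linear terms cancel:
$$F(-u)+\frac1\kappa F(\kappa u)\le\Big(1+\frac1\kappa\Big)F(0)+90(1+\kappa)L^4u^2 .$$
At $\tau=-u$, the $i$-th factor of the product measure is uniform on $\mathbb Z_B\setminus\{a_i\}$. So $F(-u)$ is the desired conditional expectation. The claim follows from $F(\kappa u)\ge0$ and $F(0)=\mathbb Eg$. $\blacksquare$

### C.4 Proof of Lemma B.4

The loads sum to $mJ$ for any choice of the $h_j$, which gives the first identity.

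Choose the $h_j$ independently and uniformly, and fix $y$. For each $j$, this throws $m$ independent balls into $B$ bins. Conditionally on the earlier throws, each ball lands in an occupied bin with probability at most $\lambda$.

The total number of these collisions is stochastically dominated by $\mathrm{Bin}(mJ,\lambda)$. By Chernoff's bound, it exceeds $2mJ\lambda$ with probability at most $e^{-mJ\lambda/3}\le B^{-4m/3}$. A union bound over the $B^m$ values of $y$ gives a choice for which at least $mJ(1-2\lambda)$ bins are always occupied. $\blacksquare$

## D Proof for Offline Estimation and Downstream RL

### D.1 Proof of Proposition 3.4

(a) For a candidate family $M$, let
$$b_t(M)=\mathbb E_{x\sim\nu_t}\sum_s\sqrt{M^{(t)}(s\mid x)P^{(t)}(s\mid x)}.$$
Let $\mathcal L(M)$ be its log-likelihood ratio against $P$ on all the data. Then $\mathbb E e^{\mathcal L(M)/2}=\prod_tb_t(M)^n$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all candidates satisfy
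$$\tfrac12\mathcal L(M)\le\iota-n\sum_t(1-b_t(M)).$$

The entrywise bound of Theorem 3.1(a) gives $\mathcal L(\widehat P)\ge\mathcal L(\widetilde P)\ge-nTd\xi$. Therefore
$$\frac1T\sum_t\big(1-b_t(\widehat P)\big)\le\frac\iota{nT}+\frac{d\xi}2 .$$
Conclude with Jensen's inequality and $\|p-q\|_1^2\le8\big(1-\sum_s\sqrt{p(s)q(s)}\big)$.

(b) For each pair of candidates $M,M'$, form the test $w(t,x,s)=\operatorname{sign}\big(M^{(t)}(s\mid x)-M'^{(t)}(s\mid x)\big)$. Let $R(M,w)$ be the average, over observed triples $(t,x,s')$, of
$$\langle M^{(t)}(\cdot\mid x),w(t,x,\cdot)\rangle-w(t,x,s').$$
Let $\widehat P$ minimize $\max_w|R(M,w)|$.

The summands lie in $[-3,3]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $R(M,w)$ is within $\zeta=3\sqrt{6\iota/(nT)}$ of its population value $\overline R(M,w)$.

For every test, $|\overline R(\overline P,w)|\le\xi$, and hence $|\overline R(\widehat P,w)|\le\xi+2\zeta$. The test for the pair $(\widehat P,\overline P)$ shows that their average $\ell_1$ distance is at most $2\xi+2\zeta$. Thus $\operatorname{err}(\widehat P)\le3\xi+2\zeta$. $\blacksquare$

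### D.2 Proof of Theorem 4.1

(a) Fix a task, and build the model backward from $\widetilde V_{H+1}=0$. Suppose its optimal value $\widetilde V_{h+1}\in[0,H]$ has been defined. Let $s_-$ and $s_+$ minimize and maximize it. Let $g$ be its increasing affine rescaling onto $[0,1]$, with $g=0$ if it is constant.

Let $\widetilde P_h(\cdot\mid x)$ put mass
$$\alpha(x)=\frac{\langle\overline P_h(\cdot\mid x),g\rangle+\xi}{1+2\xi}\in[0,1]$$
on $s_+$ and the rest on $s_-$. This kernel is linear in $(\phi_h,1)$, and $|\alpha(x)-\langle P_h(\cdot\mid x),g\rangle|\le2\xi$. Hence
$$|(\widetilde P_h-P_h)\widetilde V_{h+1}|\le2H\xi .$$

Backward induction gives $V_1^*\le\widetilde V_1+2H^2\xi$. For the greedy policy $\widetilde\pi$, it also gives $V_1^{\widetilde\pi}\ge\widetilde V_1-2H^2\xi$. Subtracting proves (a).

(b) At the first step, use the family of Theorem 3.2 with $\epsilon=1/2$ and dimension $d-1$. Add an action $a_0$ that leads deterministically to a new state, and let all second-step transitions be one fixed distribution. This raises the ranks and the feature dimension by at most one. After halving $c$, each step is a $(d,d^{-c})$-family.

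Restrict any exact model to the original actions and next states. Its rows are nonnegative with mass at most one, so (5) applies. Together with (4), it gives a task $t$, an action $x$ and a set $E$ of original states with
$$P^{(t)}(E\mid x)\ge\frac{15}{16},\qquad \widetilde P^{(t)}(E\mid x)\le\frac1{16}.$$

Give first-step reward $1/2$ to $x$, reward $1$ to $a_0$, and reward $0$ to all other actions. Give second-step reward $\mathbf 1_E$.

In the model, $x$ has value at most $9/16$ and $a_0$ has value at least $1$. No optimal policy of the model therefore plays $x$. In the task, $x$ has value at least $23/16$, while every other action has value at most $1$. The suboptimality is at least $7/16>2/5$. $\blacksquare$

## E Auxiliary Lemmas

**Lemma E.1 (Auerbach's lemma; Lindenstrauss and Tzafriri, 1977).** *Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*

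For a subspace of $\ell_1(\mathcal S)$, the Hahn–Banach theorem represents these functionals by functions $\mathcal S\to[-1,1]$.

**Lemma E.2 (Extended maximum principle; Ransford, 1995).** *Let $u$ be subharmonic and bounded above on a bounded plane domain. If $\limsup u\le0$ at all but finitely many boundary points, then $u\le0$ throughout the domain.*
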